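# Learning from Exercises: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner who cannot solve a hard problem has gone wrong somewhere for the first time: there is a subproblem it failed to learn although it had mastered all the prerequisites. We turn this observation into a short proof of the main theorem of Tadepalli (2008), which gives sufficient conditions for learning efficient problem solvers from exercises. The original proof propagates error and confidence bounds through the difficulty levels by induction. We replace that induction with the choice of one node in the tree of subproblems. What remains is an elementary sampling bound. The algorithm and its sample size are unchanged, and no assumption is added.

**Keywords:** Learning from exercises, speedup learning, PAC learning, problem reduction.

# 1 Introduction

Practice on easy problems brings harder ones within reach. A student of symbolic integration who can integrate $\sin x$ and $x^2$ needs only one new idea to integrate their sum. If the student fails on the sum, a tutor will check the two terms, and will keep descending until a missing skill is found whose prerequisites are all in place.

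Natarajan (1989) formalized learning by graded practice as *learning from exercises*, in the spirit of Probably Approximately Correct (PAC) learning (Valiant, 1984). The teacher supplies unsolved subproblems of naturally occurring problems, and the learner works through them from easy to hard. Tadepalli (2008) extended the model to problem reduction, where one problem may split into several. His main result, Theorem 1 of that paper, says that a learner able to advance by one level at a time reaches error $\epsilon$ with confidence $1-\delta$ from

$$m=\left\lceil \frac{L^2}{\epsilon}\left(\ln B_n+\ln\frac{L}{\delta}\right)\right\rceil \tag{1}$$

exercises. Here $L$ is the number of difficulty levels. The quantity $B_n$ bounds the number of "failure regions," the sets of exercises on which the learner fails despite knowing the prerequisites.

We prove this theorem by following the tutor. First, every problem on which the learner fails has a subproblem in one of the learner's $L$ failure regions. This bounds the test error by $L$ times the total probability of those regions. Second, the regions contain no training exercise, so each is likely to have probability at most $\epsilon/L^2$. We never have to estimate how errors accumulate from one level to the next.

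Section 2 recalls the model. Section 3 states and proves the theorem. Section 4 compares the proof with earlier work, and Section 5 concludes.

# 2 Preliminaries

The definitions in this section are those of Tadepalli (2008).

A *domain* has a set of problems, a *goal procedure* that solves the trivial ones, and operators that reduce a problem to subproblems. A *meta-domain* $\mathcal M$ is a family of domains. A *hypothesis space* $\mathcal F$ is a class of deterministic problem solvers with polynomially bounded running time, and $\mathcal F_n$ is its restriction to problems of size at most $n$. Throughout, "solves" means "solves correctly."

A *stage structure* partitions the solvable problems into stages $G_1,\ldots,G_L$, where $G_1$ holds the trivial problems. A problem $x\in G_l$ has *level* $d(x)=l$. The *target* solver $f\in\mathcal F_n$ is *monotonic*: it solves $x$ by recursively solving the problems in a *reduction set* $R_f(x)$, empty when $x$ is trivial, such that

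$$d(x)\ \ge\ 1+\sum_{y\in R_f(x)} d(y). \tag{2}$$

In particular, the members of $R_f(x)$ have lower levels than $x$. The *exercise tree* $E_f(x)$ has root $x$, and the children of a node $y$ are the members of $R_f(y)$. The same problem may occur at several nodes. We include Tadepalli's bound on the number of nodes $|E_f(x)|$, with its proof.

**Proposition 1** *If $f$ solves $x$, then $|E_f(x)|\le d(x)\le L$.*

**Proof:** By induction on the level and Equation 2, $|E_f(x)|=1+\sum_{y\in R_f(x)}|E_f(y)|\le 1+\sum_{y\in R_f(x)}d(y)\le d(x)$. □

The learner is tested on an arbitrary *natural distribution* $P$. It is trained by an oracle EXERCISE, which draws $x$ from $P$ and returns the problem at a uniformly random node of $E_f(x)$, along with its level.[^1] Different calls are independent. We write $P_e$ for the distribution of the returned problem, and call $y$ an *exercise* if $P_e(y)>0$. The target solves every exercise.

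[^1]: The oracle presupposes that $f$ solves $x$. If $P$ gives weight to other problems, condition $P$ on the success of $f$. This can only increase the error in Definition 1. Alternatively, such a call may return nothing, and the proof applies unchanged with that outcome belonging to no stage.

**Definition 1** *An algorithm* learns from exercises *for $\mathcal M$ in $\mathcal F$ if the following holds for every domain in $\mathcal M$, natural distribution $P$, and target $f$ with its stage structure. Given the domain specification, $n$, $L$, and $\epsilon,\delta\in(0,1)$, and with access to EXERCISE and a default (search-based) problem solver, it outputs a solver $h$ such that:*

1. *with probability at least $1-\delta$, the set $\Delta=\{x \mid f \text{ solves } x \text{ and } h \text{ does not}\}$ satisfies $P(\Delta)\le\epsilon$; and*
2. *the number of oracle calls, the learning time, and the running time of $h$ are polynomial in $n$, $L$, $1/\epsilon$, and $1/\delta$.*

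# 3 A Proof of the Learning Theorem

Tadepalli's algorithm is shown in Figure 1. It draws a single sample and passes it, one level at a time, to a routine Solve-and-Generalize. Any use of the default problem solver takes place inside this routine.

```
01 procedure ExerciseLearner
02    H_0 := the goal procedure;
03    call EXERCISE m times, with m as in Equation 1;
04    for l := 1 to L do
05        Exs(l) := the sampled exercises of level l;
06        H_l := Solve-and-Generalize(H_{l-1}, Exs(l));
07    output H_L;
08 end ExerciseLearner
```

Figure 1: The learning algorithm of Tadepalli (2008).

**Definition 2** *The* failure region *at level $l$ of a solver $h$ that follows a solver $g$ is*

$$\Phi_l(g,h)=\{\text{exercises } y\in G_l \mid g \text{ solves every member of } R_f(y), \text{ and } h \text{ does not solve } y\}.$$

**Theorem 1 (Tadepalli, 2008)** *ExerciseLearner learns from exercises for $\mathcal M$ in $\mathcal F$ if the following two conditions hold for every target $f\in\mathcal F_n$ and every level $l$.*

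- *Solve-and-Generalize runs in time polynomial in $n$, $l$, and the size of $\mathrm{Exs}(l)$. Its output $H_l\in\mathcal F_n$ solves (a) every exercise of level less than $l$ that $H_{l-1}$ solves, and (b) every $y\in\mathrm{Exs}(l)$ such that $H_{l-1}$ solves all of $R_f(y)$.*
- *For each possible $H_{l-1}$, the possible outputs $H_l$ give at most $B_n$ distinct nonempty failure regions $\Phi_l(H_{l-1},H_l)$, where $B_n\ge1$ and $\ln B_n$ is polynomially bounded in $n$.*

The original second condition bounds the number of failure regions of all hypotheses. It implies the condition above, whether its count is taken for one fixed $H_{l-1}$ or over all of them.

**Proof:** Let $F_l=\Phi_l(H_{l-1},H_l)$ be the failure regions that occur in the run, let $\Delta$ be the error set of $H_L$, and let $\eta=\epsilon/L^2$. If the routine is randomized, fix its random bits.

**Claim 1:** *In every run, $P(\Delta)\le L\sum_{l=1}^L P_e(F_l)$.*

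Say that an exercise $y$ is *learned on time* if $H_{d(y)}$ solves it. By (a), all later solvers then solve it too.

Let $x\in\Delta$ with $P(x)>0$, so that every node of $E_f(x)$ is an exercise. The root $x$ is not learned on time, since $H_L$ fails on it. Among the nodes not learned on time, choose one of least level, say $y\in G_l$. Its children have lower levels, so they are learned on time, and $H_{l-1}$ solves them. But $H_l$ does not solve $y$. Hence $y\in F_l$.

The tree has at most $L$ nodes, so the oracle, having drawn $x$, picks this node with probability at least $1/L$. Summing over $x\in\Delta$ gives $P_e(F_1\cup\cdots\cup F_L)\ge P(\Delta)/L$, which proves the claim.

**Claim 2:** *For each $l$, $\Pr\{P_e(F_l)>\eta\}\le\delta/L$.*

Let $p=P_e(G_l)$. Since $F_l\subseteq G_l$, we may assume $p>\eta$. Condition on which calls return level $l$, say $k$ of them, and on the results of all the other calls. This fixes $H_{l-1}$, and with it a list of at most $B_n$ nonempty candidates for $F_l$.

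The $k$ exercises of level $l$ are still independent, each with distribution $P_e(\cdot\mid G_l)$. They all miss a given candidate of $P_e$-probability above $\eta$ with probability at most $(1-\eta/p)^k$. By (b), they do all miss $F_l$. A union bound over the list, averaged over the conditioning, gives

$$\Pr\{P_e(F_l)>\eta\}\ \le\ B_n\sum_{k=0}^m\binom mk p^k(1-p)^{m-k}\left(1-\frac{\eta}{p}\right)^k\ =\ B_n(1-\eta)^m .$$

By Equation 1, this is at most $B_ne^{-\eta m}\le\delta/L$, which proves the claim.

By Claim 2, with probability at least $1-\delta$ we have $P_e(F_l)\le\eta$ for all $L$ levels. Claim 1 then gives

$$P(\Delta)\le L\cdot L\cdot\eta=\epsilon .$$

Finally, $m$ is polynomial in the required parameters, and the algorithm makes $L$ calls to a polynomial-time routine, each on at most $m$ exercises. Its output belongs to $\mathcal F_n$ and therefore runs in polynomial time. □

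# 4 Discussion and Related Work

The model, the algorithm, the notion of a failure region, and the theorem are due to Tadepalli (2008), building on the state-space version of Natarajan (1989). Tadepalli presents his proof as a simplification of Natarajan's, and it is the only earlier proof of Theorem 1 that we know of.

That proof (Equations 4–15 there) shows by induction that, with confidence $1-\delta l/L$, the unsolved exercises of level $l$ have probability at most $\epsilon l/L^2$. The inductive step compares the probability of a parent with those of its children, adds up the children's error bounds, and subtracts the total to isolate a failure region. It then applies a sampling bound and updates the confidence. A last step transfers the result from $P_e$ to $P$.

Of the inductive step, we keep only the sampling bound. The saving comes from where we apply the factor $1/L$ that relates $P_e$ to $P$. The original applies it to the root of the exercise tree, and so must control all failures at the root, including inherited ones. Claim 1 applies it to a lowest failing node, which has no inherited failures.

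This route also settles three points at which the original argument needs more care.

1. Its Equation 7 sums a termwise comparison between parents and children, although different parents may share a child. We make no such comparison.
2. Its union bound treats the candidate regions as fixed. When $B_n$ counts the regions for a given $H_{l-1}$, the candidates depend on the sample. The conditioning in Claim 2 handles this at no cost. If $B_n$ counts the regions for all $H_{l-1}$ together, the conditioning can be dropped and the bound $B_n(1-\eta)^m$ is immediate.
3. Its Equation 15 bounds the error contributed by level $l$ by $\epsilon l/L$. These bounds add up to $\epsilon(L+1)/2$, not $\epsilon$. Claim 1 covers all levels at once, and shows that the stated sample size does suffice.

Both of our steps use familiar ideas. Claim 2 is the Occam's razor argument (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1987), which Tadepalli applies to failure regions with the same threshold $\epsilon/L^2$. Claim 1 is a version for trees of the first-mistake argument in imitation learning, where a failed run is charged to its first departure from the expert (Ross & Bagnell, 2010). Our contribution is to show that this argument can replace the induction in the exercises model.

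Learning in stages has also been analyzed under other protocols. Rivest and Sloan (1988) learn a circuit from a teacher who labels examples for one gate per lesson. Rajaraman et al. (2026) learn to simulate semiautomata from a self-generated curriculum of shorter instances, using state queries or a verifier. These results use feedback that EXERCISE does not provide, and our proof does not rely on them.

# 5 Conclusions and Future Work

The theorem on learning from exercises rests on two facts: every failed problem has a node in a failure region, and failure regions that escape the sample are probably small.

The proof uses little about the teacher. Suppose exercises are drawn independently from a distribution $Q$ on problems solved by $f$, such that

$$Q(Y)\ \ge\ \frac1K\,P\{x\mid E_f(x)\text{ has a node in }Y\}$$

for every set $Y$. Suppose also that the conditions of Theorem 1 hold with $Q$ in place of $P_e$. Then Claim 1 holds with the factor $K$ in place of $L$, and taking $\eta=\epsilon/(KL)$ shows that $\lceil\frac{KL}{\epsilon}(\ln B_n+\ln\frac L\delta)\rceil$ exercises suffice. For example, an even mixture of $P_e$ with any other distribution on the exercises has $K=2L$. This may help with a question raised by Tadepalli (2008), which we leave open: how to choose the exercise distribution for the best average performance while keeping a worst-case guarantee.

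# References

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, *24*(6), 377–380.

Natarajan, B. K. (1989). On learning from exercises. In *Proceedings of the 2nd Annual Workshop on Computational Learning Theory*, pp. 72–87.

Rajaraman, N., Huang, A., Dudík, M., Schapire, R., Foster, D., & Krishnamurthy, A. (2026). Learning to reason with curriculum II: Compositional generalization. arXiv:2606.27721.

Rivest, R. L., & Sloan, R. (1988). Learning complicated concepts reliably and usefully. In *Proceedings of the 7th National Conference on Artificial Intelligence*, pp. 635–640.

Ross, S., & Bagnell, J. A. (2010). Efficient reductions for imitation learning. In *Proceedings of the 13th International Conference on Artificial Intelligence and Statistics*, pp. 661–668.

Tadepalli, P. (2008). Learning to solve problems from exercises. *Computational Intelligence*, *24*(4). Theorem and equation numbers refer to the manuscript dated October 13, 2008.

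Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM*, *27*(11), 1134–1142.
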